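\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\wb}{\overline}
\newcommand{\AIS}{\mathrm{AIS}}
\newcommand{\ADR}{\mathrm{ADR}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Clip}{Clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
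\newtheorem{remark}{Remark}[section]

\title{Off-Policy Risk Assessment with the Optimal Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform confidence band for the reward CDF of a target policy certifies all of its Lipschitz risks at once. Existing finite sample bands from logged bandit data are optimal at best up to constant factors, and most depend on the largest importance weight. In this paper, we determine the exact minimax error exponent $I(\eps)$ of the problem for every pair of behavior and target policies. We construct a CDF estimator whose sup-norm error exceeds $\eps$ with probability at most $Ce^{-nI(\eps)}$ for every sample size $n$, where $C$ is universal and no moment condition is placed on the weights. For $\eps\le1/4$, every estimator has worst-case failure probability at least $e^{-nI(\eps)}/(9\sqrt{1+nI(\eps)})$. When only the second moment $w_2$ of the weights is known, we obtain the Dvoretzky--Kiefer--Wolfowitz bound $Ce^{-2n\eps^2/w_2}$, whose constant $2$ is sharp. We also give a doubly robust band with explicit constants. Its width depends on the error of the reward model, involves neither the largest weight nor $\log n$, and has the optimal leading constant.
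\end{abstract}

\section{Introduction}

Before a new treatment rule or recommendation policy is deployed, it is usually assessed on data logged by an older one. The assessment may concern the variance or the conditional value-at-risk of the reward as well as its mean. Huang, Leqi, Lipton and Azizzadenesheli \cite{huang21} showed that one estimate of the target policy's reward CDF $F$, accurate in sup norm, serves for all such \emph{Lipschitz risks} together. The cost of their procedure, off-policy risk assessment (OPRA), is therefore the cost of a uniform band for $F$.

Their main theorems supply two bands. Let $w_{\max}$ and $w_2$ be the supremum and the second moment of the importance weights. With probability $1-\delta$, their importance sampling (IS) and doubly robust (DR) estimators have sup-norm errors at most
\begin{equation}\label{eq:old}
\sqrt{\frac{8w_2\log(4/\delta)}{n}}+\frac{4w_{\max}\log(4/\delta)}{n}
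\qquad\text{and}\qquad
\sqrt{\frac{72w_{\max}^2\log(8\sqrt n/\delta)}{n}},
\end{equation}
respectively. Both bounds are vacuous for unbounded weights. The second does not improve when the reward model is accurate, and \cite{huang21} pose this as an open problem. On-policy, far more is known: the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{dkw} bounds the probability of an error above $\eps$ by $Ce^{-2n\eps^2}$, with the best constant in the exponent and a bounded factor in front.

In this paper, we prove an off-policy inequality of the same precision. For the importance weight $W$ of a logged sample, let
\[
I(\eps)=-\log\min_{\lambda\ge0}\Big\{\E\sqrt{1+\lambda^2W^2}-2\lambda\eps\Big\}.
\]
We give an estimator, computable by sorting the rewards, for which
\[
\Prob\big(\|\wh F-F\|_\infty>\eps\big)\le Ce^{-nI(\eps)}\le Ce^{-2n\eps^2/w_2}
\]
for all $n$, all $\eps\in(0,1/2)$ and all reward distributions (Theorem~\ref{thm:is}). To attain the last bound, the estimator needs to know only $w_2$. That exponent is at least $16$ times the one in the IS bound of \eqref{eq:old}, and it does not involve $w_{\max}$. The exponent $I(\eps)$ is positive even if $w_2=\infty$, and it cannot be improved for any pair of policies or any $\eps$ (Theorem~\ref{thm:lower}).

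We then turn to reward models. Let $\sigma^2\le w_2$ bound the variance of the DR score, a quantity that accounts for the model error. We obtain a band of radius about $\sigma\sqrt{2\log(w_2/(\sigma^2\delta))/n}$ (Theorem~\ref{thm:dr}), and we show that both the constant $2$ and the ratio inside the logarithm are necessary (Theorem~\ref{thm:drlower}). Section~\ref{sec:risk} draws the consequence for OPRA: in the minimax sense and at high confidence, all Lipschitz risks together need only $1+o(1)$ times as many samples as the mean alone.

\section{Related Work}

Off-policy CDF estimation for risk assessment was introduced in \cite{huang21,chandak}. The sequel \cite{huang22} treats Markov decision processes and proves a lower bound of order $\sqrt{w_2/n}$ on the expected error when $n\gtrsim w_{\max}^2/w_2$. Wan, Li and Wu \cite{wan} give data-dependent versions of \eqref{eq:old} that allow overlap to fail. Their Bernstein-type bound keeps the factor $\sqrt8$ and a term inversely proportional to the smallest propensity among the observed contexts. Their DR bound depends on the model error only through unsupported contexts. Anytime-valid bands, which address a different requirement, appear in \cite{waudby,hultberg}.

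Weighted DKW inequalities also arise under covariate shift. Those of \cite{px} either need bounded weights or scale as $1/\delta$. For bounded weights, Pournaderi \cite{pournaderi} applies Bousquet's inequality to the self-normalized estimator. This gives a deviation term at the scale of the variance, plus a term $C\sqrt{w_2/n}$ and terms in $w_{\max}$. That paper also finds the Gaussian limit process and studies a control variate based on $\E W=1$; see also \cite{hesterberg}. The correction term in our estimator is a relative of this control variate. To our knowledge, no earlier result identifies the minimax exponent for an off-policy CDF or attains it with a bounded prefactor.

For a single mean, minimax off-policy rates are studied in \cite{wang,ma}, and transformed weights with sub-Gaussian deviations in \cite{metelli,sakhi}. Our starting point is the affine estimator of Juditsky and Nemirovski \cite{jn}, whose error is controlled by a Hellinger affinity. At one fixed threshold, our estimator without its correction term is essentially their construction. Our DR estimator is an M-estimator in the manner of Catoni \cite{catoni}; see \cite{vanparys} for optimal scalar estimators derived by convex analysis. We claim no novelty for the scalar calculations. Our contribution is to make them uniform over thresholds with no loss in the exponent, whereas general uniform mean estimators \cite{brownlees,bartl} come with unspecified constant factors in the radius.

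The proofs use several classical ideas. Exponential tilting followed by anti-concentration goes back to \cite{bahadur}, and cutting the index set into short blocks to \cite{pickands}. The combination of symmetrization, sorting and L\'evy's inequality is the method of \cite{huang21}. We use it only within blocks, where its losses affect the prefactor and leave the exponent intact.

\section{Problem Setting}

We observe $n$ independent copies $Z_i=(X_i,A_i,R_i)$ of $Z=(X,A,R)$. The context $X$ has a fixed distribution, the action is drawn from a known behavior policy $\beta(\cdot|X)$, and the real reward has conditional CDF $G(t;X,A)$. The symbols $\Prob$, $\E$ and $\Var$ refer to this logging distribution. As in \cite{huang21}, the target policy $\pi$ is absolutely continuous with respect to $\beta$. The weight $W=\pi(A|X)/\beta(A|X)$ then has $\E W=1$, and we put $w_2=\E W^2\in[1,\infty]$. The CDF to be estimated is
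\[
F(t)=\E\big[W\Ind_{\{R\le t\}}\big].
\]
For a fixed context distribution and fixed policies, the minimax failure probability is
\[
M_n(\eps)=\inf_{\wh F}\sup_G\Prob\big(\|\wh F-F\|_\infty>\eps\big).
\]
The estimators in the infimum may be randomized and may use everything except $G$. The letter $C$ denotes a universal constant, whose value may change from line to line.

\section{The Error Exponent of a Pair of Policies}\label{sec:exponent}

We first define the quantity that governs our results and record its properties. All proofs are in the appendices.

\begin{definition}[Error Exponent]
For $\eps\in(0,1/2)$, let
\[
\kappa_\eps=\min_{\lambda\ge0}\Big\{\E\sqrt{1+\lambda^2W^2}-2\lambda\eps\Big\},\qquad I(\eps)=-\log\kappa_\eps .
\]
\end{definition}

\begin{lemma}[Properties of the Exponent]\label{lem:exponent}\leavevmode
\begin{enumerate}
\item[(i)] The minimum is attained at a unique $\lambda_\eps>0$. With $h=\arsinh(\lambda_\eps W)$, we have $\E[W\tanh h]=2\eps$ and $\kappa_\eps=\E\sech h\in(0,1)$. The map $\eps\mapsto\kappa_\eps$ is continuous.
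\item[(ii)] We have $\sqrt{1-4\eps^2}\le\kappa_\eps\le\sqrt{1-4\eps^2/w_2}$. Hence $I(\eps)\ge2\eps^2/w_2$. Moreover, $I(\eps)/\eps^2\to2/w_2$ as $\eps\to0$.
\item[(iii)] If $\E W^p\le m$ for some $p\in(1,2]$, then $I(\eps)\ge(\eps^p/m)^{1/(p-1)}$.
\end{enumerate}
\end{lemma}

Thus $n/w_2$ is the effective sample size for small $\eps$. At a given accuracy, $I(\eps)$ can be much larger than $2\eps^2/w_2$, because weights above $1/\lambda_\eps$ enter the definition linearly.

\section{Off-Policy CDF Estimation}\label{sec:cdf}

We treat estimation without a reward model first, then prove the matching lower bound, and finally add a model.

\subsection{CDF Estimation with Transformed Importance Weights}\label{sec:is}

Our estimator has four parameters: $\lambda>0$, $\kappa>0$, $\mu\in\Real$ and $\eta\in(0,1/2]$. For a generic sample, put
\[
h=\arsinh(\lambda W),\qquad k=\tanh h,\qquad s_t=2\cdot\Ind_{\{R\le t\}}-1,
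\]
and write $h_i,k_i,s_{t,i}$ for their values at $Z_i$. Define
\[
S(t)=\sum_{i=1}^nh_is_{t,i},\qquad U(t)=\sum_{i=1}^nk_i^2s_{t,i},\qquad T=\sum_{i=1}^nk_i-\frac{n\mu}{\kappa},
\]
and let $\Gamma(T,U)=-\sgn(TU)\min\{|T|,|U|\}$. The \emph{arsinh importance sampling} (AIS) estimator is
\begin{equation}\label{eq:ais}
\wh F_\AIS(t)=\Clip\{\wt F(t),0,1\},\qquad
\wt F(t)=\frac12+\frac{\kappa}{2n\lambda}\Big(S(t)+\eta\,\Gamma\big(T,U(t)\big)\Big).
\end{equation}
It is nondecreasing in $t$, since $\Gamma$ is $1$-Lipschitz in $U$ and $k^2\le h$.

\begin{theorem}\label{thm:is}
There is a universal constant $C$ such that the following hold for all $n\ge1$, all $\eps\in(0,1/2)$ and all reward distributions.
\begin{enumerate}
\item[(a)] Take $\lambda=\lambda_\eps$, $\kappa=\kappa_\eps$, $\mu=\E[k\sech h]$ and $\eta=\frac12(1+n\E[k^2\sech h]/\kappa)^{-1/2}$. Then
\[
\Prob\big(\|\wh F_\AIS-F\|_\infty>\eps\big)\le Ce^{-nI(\eps)}.
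\]
\item[(b)] Let $w_2\le\wb w<\infty$. Take $\lambda=\mu=2\eps/\wb w$, $\kappa=1-2\eps^2/\wb w$ and $\eta=\frac12(1+n\lambda^2\wb w/\kappa)^{-1/2}$. Then
\[
\Prob\big(\|\wh F_\AIS-F\|_\infty>\eps\big)\le Ce^{-2n\eps^2/\wb w}.
\]
\end{enumerate}
\end{theorem}

The parameters in (a) depend on the law of $W$, which is determined by the policies and the context distribution. Those in (b) need only a bound on $w_2$, which is also needed to evaluate \eqref{eq:old}. With $\wb w=w_2$, part (b) gives the radius $\sqrt{w_2\log(C/\delta)/(2n)}$.

The following informal account explains the form of \eqref{eq:ais}. Since $e^{\pm hs_t}=\cosh h\pm\lambda Ws_t$, both exponential moments $\E e^{\pm S(t)}$ depend on the rewards only through $F(t)$. This gives the exponent $I(\eps)$ at each $t$. When the variance of $S(t)$ is of order $V$, the supremum over $t$ costs about $V$ blocks of thresholds, and anti-concentration recovers a factor $1/\sqrt V$. The remaining factor $\sqrt V$ is removed by $\Gamma$. An overestimate at $t$ tends to give $T$ and $U(t)$ the same sign, and an underestimate tends to give them opposite signs. So $\Gamma$ pushes against both kinds of error, and only about $\sqrt V$ blocks contribute.

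\subsection{Optimality of the Exponent}\label{sec:lower}

The exponent in Theorem~\ref{thm:is}(a) cannot be improved, even at a single threshold.

\begin{theorem}\label{thm:lower}
For every context distribution, every pair of policies, every $n\ge1$ and every $\eps\in(0,1/2)$,
\[
M_n(\eps)\ge\frac{\kappa_\eps^{\,n+1}}{5\sqrt{1+2(n+1)(1/\kappa_\eps-1)}}.
\]
If $\eps\le1/4$, the right side is at least $e^{-nI(\eps)}/\big(9\sqrt{1+nI(\eps)}\big)$. The same bounds hold for estimating only $F(0)$, with rewards restricted to $\{0,D\}$ for any $D>0$.
\end{theorem}

\begin{corollary}[Exact Exponent and Sample Complexity]\label{cor:exact}
For every $\eps\in(0,1/2)$, we have $-n^{-1}\log M_n(\eps)\to I(\eps)$. For $\eps\le1/4$ and $\delta\in(0,1)$, the least $n^*\ge1$ with $M_{n^*}(\eps)\le\delta$ satisfies
\[
\log\frac1\delta-\frac12\log\log\frac e\delta-\log9\;\le\;n^*I(\eps)\;\le\;\log\frac1\delta+C.
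\]
\end{corollary}

In particular, $n^*=(1+o(1))\log(1/\delta)/I(\eps)$ as $\delta\to0$, uniformly over $\eps\le1/4$, context distributions and policies.

\subsection{Doubly Robust CDF Estimation}\label{sec:dr}

Let $\wb G(t;x,a)$ be a model of $G$, fixed independently of the sample. We require only that it be nondecreasing and right-continuous in $t$, with values in $[0,1]$. Write $\wb G(t;x,\pi)$ for its average over $a\sim\pi(\cdot|x)$, and likewise for $G$. The DR score
\[
\xi_t=W\big(\Ind_{\{R\le t\}}-\wb G(t;X,A)\big)+\wb G(t;X,\pi)
\]
has mean $F(t)$. For $w_2<\infty$, the law of total variance gives, as in \cite[Lemma 5.2]{huang21},
\begin{equation}\label{eq:sigma}
\sigma_*^2:=\sup_t\Var[\xi_t]=\sup_t\Big\{\E\big[W^2G(1-G)\big]+\Var\big[G(t;X,\pi)\big]+\E\,\Var\big[W(G-\wb G)\,\big|\,X\big]\Big\},
\end{equation}
where omitted arguments are $(t;X,A)$. The model enters only through its error $G-\wb G$.

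Given $\sigma,\eps>0$, let $\wt F_\ADR(t)$ be the unique solution $\theta$ of
\[
\sum_{i=1}^n\arsinh\big(\lambda(\xi_{t,i}-\theta)\big)=0,\qquad\text{where }\lambda=\frac{\eps}{\sigma\sqrt{\sigma^2+\eps^2}}.
\]
We apply the monotone transformation of \cite{huang21} and set $\wh F_\ADR(t)=\Clip\{\sup_{t'\le t}\wt F_\ADR(t'),0,1\}$.

\begin{theorem}\label{thm:dr}
Let $w_2\le\wb w<\infty$, and let $\sigma\ge\sigma_*$ be positive. For all $n\ge1$ and $\eps>0$,
\begin{equation}\label{eq:drtail}
\Prob\big(\|\wh F_\ADR-F\|_\infty>\eps\big)\le22\Big(1+\frac{64nw_2\eps^2}{\sigma^4}\Big)\Big(1+\frac{\eps^2}{\sigma^2}\Big)^{-n/2}.
\end{equation}
In particular, for $\delta\in(0,1)$ put $y_0=\log\big(6000\max\{1,\wb w/\sigma^2\}/\delta\big)$ and $y=y_0+\log(2y_0)$. If $n\ge2y$, the failure probability is at most $\delta$ at the radius
\begin{equation}\label{eq:drradius}
\eps=\sigma\sqrt{\frac{2y}{n-y}}.
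\end{equation}
\end{theorem}

Through \eqref{eq:sigma}, this is a bound in terms of $G-\wb G$, of the kind requested in \cite{huang21}. It is obtained by replacing the average of the DR scores with an M-estimate.

\begin{remark}[Numerical Constants Without a Model]
The choice $\wb G\equiv1/2$ is allowed and gives $\sigma_*^2\le w_2/4$. At $\delta=0.05$ and $n\ge33$, \eqref{eq:drradius} then gives $\eps^2\le8.2\,w_2/(n-17)$. The first term alone of the IS bound in \eqref{eq:old} has square larger than $35\,w_2/n$.
\end{remark}

\begin{remark}[Unknown Model Error]
Lepski's method \cite{lepski} removes the need to know $\sigma_*$, at the cost of a constant factor. Form the bands \eqref{eq:drradius} with $\sigma_j=2^{1-j}\sqrt{\wb w}$ and $\delta_j=2^{-j-1}\delta$, for those $j\ge0$ with $n\ge2y_j$. Note that $\sigma_0\ge\sigma_*$. Output a common element of the longest initial run of bands that has one. With probability $1-\delta$, every band with $\sigma_j\ge\sigma_*$ contains $F$, and the error is then at most twice the radius of each such band.
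\end{remark}

A good model makes $w_2/\sigma^2$ large, and this ratio appears under the logarithm in \eqref{eq:drradius}. No estimator can avoid it. Below, $\Phi$ is the standard normal CDF.

\begin{theorem}\label{thm:drlower}
Let $w\ge1$ and let $K\ge1$ be an integer. There are a context distribution, policies with $w_2=w$, a model $\wb G$ and a class $\mathcal G$ of reward distributions on which $\sigma_*^2\le\sigma^2:=(w+K)/(4K)$, such that for all $z>0$,
\[
\liminf_{n\to\infty}\;\inf_{\wh F}\sup_{G\in\mathcal G}\Prob\Big(\|\wh F-F\|_\infty>z\sqrt{\frac{w}{4Kn}}\Big)\ge1-\Phi(z)^K.
\]
\end{theorem}

Let $w/K\to\infty$ and $K/\delta\to\infty$ with $\delta\le1/2$. Then $\sigma^2\sim w/(4K)$, and $1-\Phi(z)^K\le\delta$ forces $z\ge(1-o(1))\sqrt{2\log(K/\delta)}$. For large $n$, any valid radius is therefore at least $(1-o(1))\,\sigma\sqrt{2\log(w_2/(\sigma^2\delta))/n}$. This matches \eqref{eq:drradius} with $\wb w=w_2$, including the constant.

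\section{Off-Policy Risk Assessment}\label{sec:risk}

Suppose now that rewards lie in $[0,D]$. Setting either estimate to $0$ on $(-\infty,0)$ and to $1$ on $[D,\infty)$ makes it a CDF on $[0,D]$ without increasing its error. Following \cite{huang21}, a risk functional $\rho$ is $L$-Lipschitz if $|\rho(F_1)-\rho(F_2)|\le L\|F_1-F_2\|_\infty$ for all such CDFs. For example, the mean is $D$-Lipschitz. Using our estimates in OPRA gives the following guarantee.

\begin{theorem}\label{thm:risk}
Let $\eps\in(0,1/4]$ and $\delta\in(0,1)$. If $nI(\eps)\ge\log(1/\delta)+C$, then with probability at least $1-\delta$ the estimator of Theorem~\ref{thm:is}(a) satisfies
\[
|\rho(\wh F_\AIS)-\rho(F)|\le L\eps\qquad\text{for all $L$ and all $L$-Lipschitz $\rho$.}
\]
Conversely, suppose that some procedure estimates the mean reward of $\pi$ to within $D\eps$, with probability at least $1-\delta$, for all reward distributions on $[0,D]$. Then $nI(\eps)\ge\log(1/\delta)-\frac12\log\log(e/\delta)-\log9$.
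\end{theorem}

The bands of Theorem~\ref{thm:is}(b) and Theorem~\ref{thm:dr} give simultaneous risk intervals in the same way.

\section{Discussion}

We have identified the minimax error exponent of off-policy CDF estimation and attained it, at every sample size, with a universal prefactor. We have also found the optimal leading dependence of a doubly robust band on its score variance. Some questions remain.

\paragraph{The Constant in Front.}
We have not computed the constant of Theorem~\ref{thm:is}, and our proof gives a large one. For numerical work, Theorem~\ref{thm:dr} should be used. On-policy, Massart \cite{massart} proved the DKW inequality with $C=2$. We do not know whether $M_n(\eps)\le2e^{-nI(\eps)}$ always holds. Our upper and lower bounds on $M_n(\eps)$ also differ by a factor of order $\sqrt{1+nI(\eps)}$ for $\eps\le1/4$, which accounts for the iterated logarithm in Corollary~\ref{cor:exact}.

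\paragraph{Tuning.}
Both estimators depend on the target accuracy, and Theorem~\ref{thm:is}(a) uses the law of $W$. It would be useful to know how much of the exponent can be kept when that law, or the behavior policy, must be learned from the same sample.

\begin{thebibliography}{99}\small
\bibitem{bahadur} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31, 1960.
\bibitem{bartl} D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
\bibitem{brownlees} C. Brownlees, E. Joly and G. Lugosi. Empirical risk minimization for heavy-tailed losses. \emph{Ann. Statist.}, 43, 2015.
\bibitem{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
\bibitem{chandak} Y. Chandak, S. Niekum, B. da Silva, E. Learned-Miller, E. Brunskill and P. Thomas. Universal off-policy evaluation. \emph{NeurIPS}, 2021.
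\bibitem{dkw} A. Dvoretzky, J. Kiefer and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.}, 27, 1956.
\bibitem{esseen} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 9, 1968.
\bibitem{hesterberg} T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37, 1995.
\bibitem{huang21} A. Huang, L. Leqi, Z. C. Lipton and K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. arXiv:2104.08977, 2021.
\bibitem{huang22} A. Huang, L. Leqi, Z. C. Lipton and K. Azizzadenesheli. Off-policy risk assessment in Markov decision processes. \emph{AISTATS}, 2022. arXiv:2209.10444.
\bibitem{hultberg} B. Hultberg, D. Zachariah and A. H. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149, 2026.
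\bibitem{jn} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37, 2009.
\bibitem{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.
\bibitem{ma} C. Ma, B. Zhu, J. Jiao and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
\bibitem{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem{metelli} A. M. Metelli, A. Russo and M. Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. \emph{NeurIPS}, 2021.
\bibitem{petrov} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{pickands} J. Pickands. Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.}, 145, 1969.
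\bibitem{pournaderi} M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.
\bibitem{px} M. Pournaderi and Y. Xiang. Training-conditional coverage bounds under covariate shift. arXiv:2405.16594.
\bibitem{sakhi} O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. \emph{NeurIPS}, 2024.
\bibitem{vanparys} B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.
\bibitem{wan} Y. Wan, Y. Li and X. Wu. Pessimistic risk-aware policy learning in contextual bandits. arXiv:2605.15620, 2026.
\bibitem{wang} Y.-X. Wang, A. Agarwal and M. Dud\'ik. Optimal and adaptive off-policy evaluation in contextual bandits. \emph{ICML}, 2017.
\bibitem{waudby} I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. \emph{ACM/IMS J. Data Sci.}, 1, 2024.
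\end{thebibliography}

\appendix

\section{Proofs for the Error Exponent (Section~\ref{sec:exponent})}

\begin{proof}[Proof of Lemma~\ref{lem:exponent}]
(i) With $h=\arsinh(\lambda W)$, the objective is $\E\cosh h-2\lambda\eps$. By dominated convergence, its derivative in $\lambda$ is $\E[W\tanh h]-2\eps$. This increases strictly and continuously from $-2\eps$ towards $1-2\eps$, so it has a unique zero $\lambda_\eps>0$. At that point $2\lambda\eps=\E[\sinh h\tanh h]$, and therefore $\kappa_\eps=\E\sech h\in(0,1)$. As an infimum of affine functions of $\eps$, $\kappa_\eps$ is concave and hence continuous on $(0,1/2)$.

(ii) Jensen's inequality gives $\sqrt{1+\lambda^2}\le\E\sqrt{1+\lambda^2W^2}\le\sqrt{1+\lambda^2w_2}$. The two bounds follow because $\min_\lambda\{\sqrt{1+\lambda^2w}-2\lambda\eps\}=\sqrt{1-4\eps^2/w}$ for $w\ge1$.

For the limit, fix $m>0$ and let $g=2\eps\min\{W,m\}/\E[W\min\{W,m\}]$. Then $\E[Wg]=2\eps$, and $g\to0$ uniformly as $\eps\to0$. Once $g\le1$, Cauchy--Schwarz gives $\sqrt{1+\lambda^2W^2}\ge\lambda Wg+\sqrt{1-g^2}$. Hence
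\[
\kappa_\eps\ge\E\sqrt{1-g^2}\ge1-\frac{(2+o(1))\eps^2}{\E[W\min\{W,m\}]}.
\]
Letting $\eps\to0$ and then $m\to\infty$ shows that $\limsup I(\eps)/\eps^2\le2/w_2$.

(iii) For $y\ge0$ we have $\sqrt{1+y^2}-1\le\min\{y,y^2\}\le y^p$. The choice $\lambda=(\eps/m)^{1/(p-1)}$ gives $\kappa_\eps\le1+\lambda^pm-2\lambda\eps=1-\lambda\eps$.
\end{proof}

\section{Proofs for CDF Estimation (Section~\ref{sec:cdf})}

All processes below are right-continuous in $t$. Their suprema are thus measurable, and are increasing limits of maxima over finite sets.

\subsection{Transformed Importance Weights (Section~\ref{sec:is})}

We use the following elementary facts, valid for $h\ge0$, $k=\tanh h$ and $s=\pm1$:
\begin{equation}\label{eq:elem}
\begin{gathered}
1-e^{-h}\le k\le\min\{h,1\},\qquad \tfrac12\sech h\le e^{-h}\le\sech h,\\
e^{hs}=\cosh h+s\sinh h=\sech h+(s+k)\sinh h.
\end{gathered}
\end{equation}
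Both parts of Theorem~\ref{thm:is} follow from one bound for general parameters.

\begin{proposition}\label{prop:master}
Let $\lambda>0$, $\mu\in\Real$, $0<\eta\le1/2$ and $0<\kappa\le2\E\sech h$. Define
\begin{gather*}
\kappa_0=\E\cosh h-2\lambda\eps,\qquad \mu_0=\E[k\sech h],\qquad V=\frac n\kappa\E[k^2\sech h],\\
\mathcal E=\frac n\kappa\big(\kappa_0-\kappa+\eta|\mu-\mu_0|\big)+2\eta^2V.
\end{gather*}
Then the function $\wt F$ in \eqref{eq:ais} satisfies
\[
\Prob\big(\|\wt F-F\|_\infty>\eps\big)\le C\kappa^ne^{\mathcal E}\Big(1+\frac1{\eta^2(1+V)}\Big).
\]
\end{proposition}

\subsubsection{Proof: Error Bound of the AIS Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:is}]
Clipping does not increase the error, so we may apply Proposition~\ref{prop:master}.

(a) By Lemma~\ref{lem:exponent}, $\kappa=\kappa_0=\E\sech h$. Also $\mu=\mu_0$ and $\eta^2(1+V)=1/4$. Hence $\mathcal E\le1/2$, and the bound is $C\kappa_\eps^n$.

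(b) Since $\lambda^2\wb w=4\eps^2/\wb w<1$, we have $\E\sech h\ge1/\E\cosh h\ge2^{-1/2}$. So the condition on $\kappa\in(1/2,1)$ holds. Write $c=\cosh h$. From $\kappa=1+\lambda^2\wb w/2-2\lambda\eps$ and $\lambda^2W^2=c^2-1$ we get
\[
\gamma:=\frac n\kappa(\kappa-\kappa_0)=\frac n{2\kappa}\Big(\lambda^2(\wb w-w_2)+\E(c-1)^2\Big)\ge0.
\]
This slack pays for not knowing $\mu_0$ and $V$. Let $\wb V=n\lambda^2\wb w/\kappa$, so that $\eta^2(1+\wb V)=1/4$.

First, $\mu-\mu_0=\E[\sinh h-k\sech h]=\E[k^2\sinh h]$, and $k^2=(c^2-1)/c^2\le2(c-1)$. By Cauchy--Schwarz,
\[
\frac n\kappa\eta|\mu-\mu_0|\le\frac n\kappa\eta\sqrt{4\lambda^2\wb w\,\E(c-1)^2}\le\eta\sqrt{8\wb V\gamma}\le\sqrt{2\gamma}\le1+\frac\gamma2.
\]
Second, $k^2\sech h=(c^2-1)c^{-3}$, and $0\le(c^2-1)(1-c^{-3})\le6(c-1)^2$ for $c\ge1$. Therefore
\[
0\le\wb V-V=\frac n\kappa\Big(\lambda^2(\wb w-w_2)+\E\big[(c^2-1)(1-c^{-3})\big]\Big)\le12\gamma.
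\]
It follows that $\mathcal E\le3/2-\gamma/2$ and $1/(\eta^2(1+V))\le4(1+12\gamma)$. The failure probability is at most $C\kappa^n(5+48\gamma)e^{-\gamma/2}\le C\kappa^n\le Ce^{-2n\eps^2/\wb w}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
\emph{Step 1: one side suffices.}
Let $F^-$ and $\wt F^-$ be the target CDF and its estimate for the rewards $-R$. Since $\Gamma(T,-U)=-\Gamma(T,U)$, their left limits at $-t$ are $1-F(t)$ and $1-\wt F(t)$. Thus $\sup(F-\wt F)\le\sup(\wt F^--F^-)$. The claimed bound does not depend on the reward distribution, so it is enough to bound $\Prob(\sup(\wt F-F)>\eps)$.

\emph{Step 2: blocks and linearization.}
Define
\[
u(t)=\frac n\kappa\E\big[k^2s_te^{hs_t}\big]=\frac n\kappa\E\big[(s_t+k)k\sinh h\big].
\]
This is finite because $\E\sinh h=\lambda$. It is nondecreasing, since for $t_0\le t_1$,
\begin{equation}\label{eq:clock}
u(t_1)-u(t_0)=\frac{2n}\kappa\E\big[k\sinh h\,\Ind_{\{t_0<R\le t_1\}}\big].
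\end{equation}
So the sets $J_j=\{t:j/400\le u(t)<(j+1)/400\}$, $j\in\mathbb Z$, are intervals, possibly empty, that partition $\Real$. Fix $j$. Let $\omega=1$ if $j\ge0$ and $\omega=-1$ otherwise, so that $\omega u=|u|$ on $J_j$.

Checking the signs of $T$ and $U$ shows that $\Gamma(T,U)\le\max\{-\omega T,-\omega U\}$. Consider the two choices
\[
(q_t,\wb q)=(k,\mu)\qquad\text{and}\qquad(q_t,\wb q)=(k^2s_t,0),
\]
and for each put $\ell_t=hs_t-\omega\eta q_t$. If $\wt F(t)>F(t)+\eps$, then for at least one of the two choices,
\begin{equation}\label{eq:event}
\sum_{i=1}^n\ell_t(Z_i)>b(t):=\frac n\kappa\Big(\lambda\big(2F(t)-1+2\eps\big)-\omega\eta\wb q\Big).
\end{equation}
We fix one choice from now on. In both cases $|q_t|\le k$.

\emph{Step 3: the exponential moment.}
By \eqref{eq:elem} and $\sinh h=\lambda W$,
\begin{align*}
\E e^{hs_t}&=\kappa_0+\lambda\big(2F(t)-1+2\eps\big),\\
\frac n\kappa\E\big[ke^{hs_t}\big]&=\frac{n\mu_0}\kappa+u(t),\\
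\frac n\kappa\E\big[k^2e^{hs_t}\big]&=u(t)+\frac{2n}\kappa\E\big[k^2e^{-h}\Ind_{\{s_t=-1\}}\big]\le|u(t)|+2V.
\end{align*}
Let $\Lambda(t)=\log\E e^{\ell_t}$ and $r(t)=e^{\Lambda(t)}/\kappa$. We use $e^{-\omega\eta q_t}\le1-\omega\eta q_t+\eta^2k^2$, the three relations above, the definition of $u$, and $\eta^2\le\eta/2$. For $t\in J_j$, they give
\[
n(r(t)-1)\le b(t)+\mathcal E-\eta|u(t)|/2.
\]
For all $r>0$ we have $n(r-1-\log r)\ge r-1-\log r\ge r/2-\log2$. Hence \eqref{eq:event} implies
\begin{equation}\label{eq:excess}
\sum_{i=1}^n\ell_t(Z_i)-n\Lambda(t)>-n\log\kappa-\mathcal E+\frac{\eta|u(t)|}2+\frac{r(t)}2-\log2.
\end{equation}

\emph{Step 4: one block.}
Let $[t_0,t_1]\subset J_j$, and write $r_1=r(t_1)$ and $u_1=u(t_1)$. Let $\Q$ be the law of $Z$ with density $e^{\ell_{t_1}}/(\kappa r_1)$ with respect to $\Prob$. We check the hypothesis of Lemma~\ref{lem:block} below.

On $[t_0,t_1]$ we have $\ell_t=\ell_{t_1}-d\,\Ind_{\{t<R\le t_1\}}$, where $d=2h$ or $d=2h-2\omega\eta k^2$. In both cases $0\le d\le3h$, so $g:=1-e^{-d}\le3(1-e^{-h})\le3k$. By \eqref{eq:elem} and the condition on $\kappa$,
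\[
r_1\ge\frac{e^{-1/2}\,\E\sech h}{2\kappa}\ge\frac{e^{-1/2}}4.
\]
Since $e^{\ell_{t_1}}\le2e^{1/2}\cosh h$, the density of $\Q$ is at most $8e\cosh h/\kappa$. Then \eqref{eq:clock} gives
\[
n\E_\Q\big[g^2\Ind_{\{t_0<R\le t_1\}}\big]\le36e\big(u(t_1)-u(t_0)\big)\le\frac{36e}{400}<\frac14.
\]
So the lemma applies. It gives $r(t)\ge r_1/2$ on $[t_0,t_1]$, where also $|u(t)|\ge|u_1|-1/400$. By \eqref{eq:excess} and the tail bound in the lemma,
\begin{equation}\label{eq:oneblock}
\Prob\big(\text{\eqref{eq:event} holds for some }t\in[t_0,t_1]\big)\le\frac{C\kappa^ne^{\mathcal E}e^{-\eta|u_1|/2}e^{-r_1/4}}{\sqrt{1+n\nu}}.
\end{equation}
Here $\nu=\E_{\Q\otimes\Q}\min\{(\ell_{t_1}(Z)-\ell_{t_1}(Z'))^2,1\}$.

\emph{Step 5: a lower bound on $\nu$.}
Write $s=s_{t_1}$, and use primes for values at $Z'$. We have $s\ell_{t_1}\ge h-k/2\ge k/2$. So when $s\ne s'$, the minimum that defines $\nu$ is at least $(k^2+k'^2)/4$. Since $\Q(s=1)+\Q(s=-1)=1$, this gives
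\[
n\nu\ge\frac n2\min_\pm\E_\Q\big[k^2\Ind_{\{s=\pm1\}}\big]\ge\frac{\min\{V_+,V_-\}}{2e^{1/2}r_1},
\qquad V_\pm:=\frac n\kappa\E\big[k^2e^{hs}\Ind_{\{s=\pm1\}}\big].
\]
Now $V_+-V_-=u_1$, and $V_++V_-\ge V/2$ by \eqref{eq:elem}. If $|u_1|\le V/4$, then $\min\{V_+,V_-\}\ge V/8$, and so $V\le27r_1n\nu$. If $|u_1|>V/4$, then $(1+4|u_1|)/(1+V)\ge1$. In either case,
\begin{equation}\label{eq:anti}
\frac1{\sqrt{1+n\nu}}\le\sqrt{\frac{1+27r_1}{1+V}}+\frac{1+4|u_1|}{1+V}.
\end{equation}

\emph{Step 6: summing over blocks.}
The function $e^{-r/4}\sqrt{1+27r}$ is bounded, and $|u_1|$ is within $1/400$ of $|j|/400$. Insert \eqref{eq:anti} into \eqref{eq:oneblock} and let $[t_0,t_1]$ increase to $J_j$. The probability that \eqref{eq:event} holds somewhere on $J_j$ is at most
\[
C\kappa^ne^{\mathcal E}e^{-\eta|j|/800}\Big(\frac1{\sqrt{1+V}}+\frac{1+|j|}{1+V}\Big).
\]
Summing over $j\in\mathbb Z$ and the two choices in Step 2 gives
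\[
C\kappa^ne^{\mathcal E}\Big(\frac1{\eta\sqrt{1+V}}+\frac1{\eta^2(1+V)}\Big).
\]
The proposition follows from $y\le1+y^2$.
\end{proof}

\subsubsection*{Auxiliary Lemmas}

\begin{lemma}\label{lem:sym}
Let $\Delta_0=0,\Delta_1,\dots,\Delta_m$ be functions of $Z$, and let $v$ be a bounded function with $\sum_{j=1}^m|\Delta_j-\Delta_{j-1}|\le v$. For independent $Z_1,\dots,Z_n$ with any common law,
\[
\E\exp\Big(\max_{0\le j\le m}\sum_{i=1}^n\big(\Delta_j(Z_i)-\E\Delta_j\big)\Big)\le2\big(\E\cosh(2v)\big)^n.
\]
\end{lemma}

\begin{proof}
We may assume that $v=\sum_j|\Delta_j-\Delta_{j-1}|$. Let $\zeta_i$ be independent Rademacher signs. Introducing a ghost sample, and using Jensen's inequality and then Cauchy--Schwarz, we bound the left side by
\[
\E\exp\Big(2\max_j\sum_i\zeta_i\Delta_j(Z_i)\Big).
\]
Condition on the $Z_i$, write $v_i=v(Z_i)$, and discard the indices with $v_i=0$. Draw independent $j_i\in\{1,\dots,m\}$, with $j_i=j$ having probability $|\Delta_j(Z_i)-\Delta_{j-1}(Z_i)|/v_i$. Let $e_i$ be the sign of the selected increment. Then $\Delta_j(Z_i)$ is the mean of $v_ie_i\Ind_{\{j_i\le j\}}$. By Jensen's inequality, substituting the latter can only increase the expectation.

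Now condition also on the $j_i$, and order the indices by $j_i$. The maximum is at most the largest partial sum $M\ge0$ of the independent symmetric variables $\zeta_ie_iv_i$. If $\Sigma$ is their total, L\'evy's inequality gives $\Prob(M>y)\le2\Prob(\Sigma>y)=\Prob(|\Sigma|>y)$ for $y\ge0$. So $\E e^{2M}\le\E e^{2|\Sigma|}\le2\prod_i\cosh(2v_i)$. Averaging over the $Z_i$ completes the proof.
\end{proof}

The next lemma uses Esseen's inequality (\cite{esseen}; see also \cite[Chapter III]{petrov}). If $Y_1,\dots,Y_m$ are independent real random variables and $Y_i'$ is an independent copy of $Y_i$, then
\begin{equation}\label{eq:esseen}
\sup_z\Prob\Big(z\le\sum_iY_i\le z+1\Big)\le C\Big(\sum_i\E\min\{(Y_i-Y_i')^2,1\}\Big)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:block}
For $t\in[t_0,t_1]$, let $\ell_t=\ell_{t_1}-d\,\Ind_{\{t<R\le t_1\}}$, where $\ell_{t_1}$ and $d\ge0$ are real functions of $Z$ and $\E e^{\ell_{t_1}}<\infty$. Let $\Lambda(t)=\log\E e^{\ell_t}$, and let $\Q$ have density $e^{\ell_{t_1}-\Lambda(t_1)}$ with respect to $\Prob$. Put $g=1-e^{-d}$ and $\nu=\E_{\Q\otimes\Q}\min\{(\ell_{t_1}(Z)-\ell_{t_1}(Z'))^2,1\}$. Suppose that $n\E_\Q[g^2\Ind_{\{t_0<R\le t_1\}}]\le1/4$. Then $\Lambda(t)\ge\Lambda(t_1)-\log2$ on $[t_0,t_1]$, and for all $y\in\Real$,
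\[
\Prob\Big(\sup_{t\in[t_0,t_1]}\Big\{\sum_{i=1}^n\ell_t(Z_i)-n\Lambda(t)\Big\}>y\Big)\le\frac{Ce^{-y}}{\sqrt{1+n\nu}}.
\]
\end{lemma}

\begin{proof}
Let $p_t=\E_\Q[g\Ind_{\{t<R\le t_1\}}]=1-e^{\Lambda(t)-\Lambda(t_1)}$. The hypothesis gives $np_t^2\le1/4$, so $p_t\le1/2$. This proves the first claim, and it also gives $\Lambda(t_1)-\Lambda(t)=-\log(1-p_t)\le p_t+p_t^2$.

Put $Y=\sum_i\ell_{t_1}(Z_i)-n\Lambda(t_1)$. Split the indices into two groups $\mathcal I_1,\mathcal I_2$, each of size at least $\lfloor n/2\rfloor$, and let
\[
N_l=\sup_{t\in[t_0,t_1]}\sum_{i\in\mathcal I_l}\big(p_t-g(Z_i)\Ind_{\{t<R_i\le t_1\}}\big),\qquad l=1,2.
\]
Since $g\le d$, the supremum in the statement is at most $Y+\frac14+2\max\{N_1,N_2\}$. After a change of measure, the probability in question is at most
\begin{equation}\label{eq:tilt}
\sum_{l=1}^2\E_\Q\big[e^{-Y}\Ind_{\{Y>y-1/4-2N_l\}}\big].
\end{equation}
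Condition on the samples in $\mathcal I_l$, which fixes $N_l$, and apply \eqref{eq:esseen} to the other group. Every unit interval then contains $Y$ with conditional probability at most $C/\sqrt{1+n\nu}$. (If $n\nu\le1$, which includes the case $n=1$, this is trivial.) Summing over consecutive unit intervals bounds the $l$th term of \eqref{eq:tilt} by $Ce^{-y}\,\E_\Q[e^{2N_l}]/\sqrt{1+n\nu}$.

Finally, apply Lemma~\ref{lem:sym} under $\Q$ to the functions $-2g\Ind_{\{t<R\le t_1\}}$, with $t$ decreasing from $t_1$ along finite sets. Since $\cosh(4g)\le1+g^2\cosh4$ for $g\in[0,1]$, we obtain
\[
\E_\Q e^{2N_l}\le2\Big(\E_\Q\cosh\big(4g\Ind_{\{t_0<R\le t_1\}}\big)\Big)^n\le2e^{(\cosh4)/4}.\qedhere
\]
\end{proof}

\subsection{Optimality of the Exponent (Section~\ref{sec:lower})}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Fix $\eps'\in(\eps,1/2)$, and put $h=\arsinh(\lambda_{\eps'}W)$ and $\kappa=\kappa_{\eps'}$. Let $\Prob_\pm$ have rewards in $\{0,D\}$, with
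\[
\Prob_\pm(R=0\mid X,A)=\frac{1\pm\tanh h}2.
\]
By Lemma~\ref{lem:exponent}, the target CDFs satisfy $F_\pm(0)=1/2\pm\eps'$. No estimate is within $\eps$ of both values.

Let $N$ be the even member of $\{n,n+1\}$. We may give the estimator $N$ samples. Let $\Q$ be the law under which $(X,A)$ has density $\sech h/\kappa$ with respect to the logging distribution, and $R$ is independent and uniform on $\{0,D\}$. Since $1\pm s_0\tanh h=e^{\pm hs_0}\sech h$, we have $d\Prob_\pm/d\Q=\kappa e^{\pm hs_0}$. The two failure probabilities therefore sum to at least
\[
\int\min\{d\Prob_+^N,d\Prob_-^N\}=\kappa^N\E_\Q e^{-|S|},\qquad S=\sum_{i=1}^Nh_is_{0,i}.
\]
Under $\Q$, the summands of $S$ are symmetric. Using $h^2\le2(\cosh h-1)$,
\[
\tau^2:=\E_\Q S^2=\frac N\kappa\E[h^2\sech h]\le2N\Big(\frac1\kappa-1\Big).
\]
As $N$ is even, the characteristic function $\psi$ of $S$ is nonnegative. It also satisfies $\psi(z)\ge1-\tau^2z^2/2$. With $z_0=(1+\tau^2)^{-1/2}$, we find
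\[
\E_\Q e^{-|S|}=\frac1\pi\int_\Real\frac{\psi(z)}{1+z^2}\,dz\ge\frac1\pi\int_{-z_0}^{z_0}\Big(1-\frac{z^2}{z_0^2}\Big)dz=\frac{4z_0}{3\pi}\ge\frac{2z_0}5,
\]
where $\pi$ denotes the number. So one of the two failure probabilities is at least $\kappa^{n+1}z_0/5$. Inserting the bound on $\tau^2$ and letting $\eps'\downarrow\eps$ proves the first claim.

If $\eps\le1/4$, then $\kappa_\eps\ge\sqrt3/2$ and $1/\kappa_\eps-1\le I(\eps)/\kappa_\eps$. Hence
\[
1+2(n+1)(1/\kappa_\eps-1)\le\frac4{\sqrt3}\big(1+nI(\eps)\big).
\]
The second claim follows because $\frac15\cdot\frac{\sqrt3}2\,(4/\sqrt3)^{-1/2}>\frac19$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The limit follows from Theorems~\ref{thm:is}(a) and~\ref{thm:lower}. The upper bound on $n^*$ follows by taking $n=\lceil\log(C/\delta)/I(\eps)\rceil$, since $I(\eps)\le\log(2/\sqrt3)$. For the lower bound, $y=n^*I(\eps)$ satisfies $y\ge\log(1/\delta)-\log9-\frac12\log(1+y)$ by Theorem~\ref{thm:lower}. Either $y\ge\log(1/\delta)$, or $\log(1+y)\le\log\log(e/\delta)$. The claim holds in both cases.
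\end{proof}

\subsection{Doubly Robust Estimators (Section~\ref{sec:dr})}

\subsubsection{Proof: Error Bound of the ADR Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
We may assume $\eps<1$, since the error never exceeds $1$. As $F$ is nondecreasing with values in $[0,1]$, the running supremum and the clipping do not increase the error. So we work with $\wt F_\ADR$. Put
\[
\varphi(x)=e^{\arsinh x}=x+\sqrt{1+x^2},\qquad\chi_t=\lambda\big(\xi_t-F(t)-\eps\big),\qquad\kappa=\frac\sigma{\sqrt{\sigma^2+\eps^2}}.
\]
If $\wt F_\ADR(t)>F(t)+\eps$, then $\prod_i\varphi(\chi_t(Z_i))>1$. By Markov's inequality, the probability of an overestimate is at most $\E\sup_t\prod_i\varphi(\chi_t(Z_i))$. For every $t$, Jensen's inequality and the choice of $\lambda$ give
\begin{equation}\label{eq:point}
\E\varphi(\chi_t)\le-\lambda\eps+\sqrt{1+\lambda^2(\sigma^2+\eps^2)}=\kappa.
\end{equation}

\emph{Step 1: blocks.}
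Let $B=2\lambda(W+1)$ and
\[
H_t=\lambda\big(W\Ind_{\{R\le t\}}+W\wb G(t;X,A)+\wb G(t;X,\pi)+F(t)\big).
\]
Then $H_t$ is nondecreasing with values in $[0,B]$. Also $|\chi_t|\le B$, and $|\chi_{t'}-\chi_t|\le H_{t'}-H_t$ for $t\le t'$. Let $K=\lceil4n\E B^2/\kappa\rceil$, and cut $[0,\E B^2]$ into $K$ intervals of equal length. Their preimages under $t\mapsto\E[BH_t]$ partition $\Real$ into at most $K$ blocks.

Let $\mathcal T$ be a finite subset of one block, and put $v=H_{\max\mathcal T}-H_{\min\mathcal T}$. The variation of $\chi_t$ along $\mathcal T$ is at most $v$. Moreover, $v\le B$ and $\E[Bv]\le\E B^2/K$.

\emph{Step 2: freezing and tilting.}
For $t\in\mathcal T$, let $\wb\chi_t=\chi_t$ if $B\le1/2$, and let $\wb\chi_t=\max_{t'\in\mathcal T}\chi_{t'}$ otherwise. Let $t^*\in\mathcal T$ maximize $m_t=\E\varphi(\wb\chi_t)$, and let $\Q$ have density $\varphi(\wb\chi_{t^*})/m_{t^*}$ with respect to $\Prob$. Put $\Delta_t=\arsinh\wb\chi_t-\arsinh\wb\chi_{t^*}$. By Jensen's inequality,
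\[
\E_\Q\Delta_t\le\log\E_\Q e^{\Delta_t}=\log(m_t/m_{t^*})\le0.
\]
Since $\arsinh$ is $1$-Lipschitz, the variation of $\Delta_t$ along $\mathcal T$ is at most $\wb v=v\Ind_{\{B\le1/2\}}$. We apply Lemma~\ref{lem:sym} under $\Q$ on each side of $t^*$ and get
\begin{align*}
\E\max_{t\in\mathcal T}\prod_i\varphi(\chi_t(Z_i))
&\le m_{t^*}^n\,\E_\Q\exp\Big(\max_{t\in\mathcal T}\sum_i\big(\Delta_t(Z_i)-\E_\Q\Delta_t\big)\Big)\\
&\le4m_{t^*}^n\big(\E_\Q\cosh(2\wb v)\big)^n
=4\Big(\E\big[\varphi(\wb\chi_{t^*})\cosh(2\wb v)\big]\Big)^n.
\end{align*}

\emph{Step 3: the cost of a block.}
We claim that
\[
\varphi(\wb\chi_{t^*})\cosh(2\wb v)\le\varphi(\chi_{t^*})+4Bv.
\]
If $B>1/2$, the left side exceeds $\varphi(\chi_{t^*})$ by at most $2v\le4Bv$, because $\varphi$ is $2$-Lipschitz. If $B\le1/2$, then $\varphi(\chi_{t^*})\le\varphi(1/2)<1.62$ and $\cosh(2v)-1\le4(\cosh1-1)v^2\le2.18v^2$. The excess is then at most $4v^2\le4Bv$. This proves the claim.

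By \eqref{eq:point}, the bound of Step 2 is at most $4(\kappa+4\E B^2/K)^n\le4e\kappa^n$. Exhausting each block by finite sets and summing over blocks, the probability of an overestimate is at most $4eK\kappa^n$. The same argument with $\chi_t=\lambda(F(t)-\xi_t-\eps)$ handles underestimates. Finally, $\E B^2=4\lambda^2(w_2+3)\le16\lambda^2w_2$ and $\lambda^2/\kappa\le\eps^2/\sigma^4$. Hence $K\le1+64nw_2\eps^2/\sigma^4$. As $8e<22$, this proves \eqref{eq:drtail}.

\emph{Step 4: the radius.}
Let $\Theta=\max\{1,\wb w/\sigma^2\}$. At the radius \eqref{eq:drradius}, we have $n\eps^2/\sigma^2\le4y$ and $1+\eps^2/\sigma^2=(n+y)/(n-y)\ge e^{2y/n}$. The right side of \eqref{eq:drtail} is thus at most
\[
22(1+256\Theta y)e^{-y}\le6000\,\Theta ye^{-y}=\frac{\delta y}{2y_0}\le\delta.\qedhere
\]
\end{proof}

\subsubsection{Proof: Lower Bound with a Reward Model}

\begin{proof}[Proof of Theorem~\ref{thm:drlower}]
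Let $X$ be uniform on $\{1,\dots,K\}$, and let the actions be $0$ and $1$. Take $\pi(1|x)=1$ and $\beta(1|x)=1/w$, so that $w_2=w$. Action $0$ gives reward $0$. In context $j$, action $1$ gives reward $2j$ with probability $p_j$, and reward $2j+1$ otherwise. Let $\mathcal G$ consist of these distributions for $p\in[0,1]^K$, and let $\wb G$ be the one with $p_j\equiv1/2$.

If $t\in[2j,2j+1)$ for some $j\in\{1,\dots,K\}$, then $|\xi_t-1/2|$ equals $W/2$ when $X=j$ and equals $1/2$ otherwise. For all other $t$, we have $\xi_t\in\{0,1\}$. Hence $\sigma_*^2\le w/(4K)+1/4$ throughout $\mathcal G$.

Fix $z'>z$ and take $n$ large. Draw $\omega$ uniformly from $\{\pm1\}^K$, and set $p_j=1/2+\omega_jKz'\sqrt{w/(4Kn)}$. Since $F(2j)=(j-1+p_j)/K$, an estimate with error at most $z\sqrt{w/(4Kn)}$ recovers all of $\omega$.

Given the contexts and actions, the $K$ testing problems are independent. The rule that maximizes the probability of recovering $\omega$ takes, for each $j$, a majority vote among the $n_j$ rewards with $(X,A)=(j,1)$. We have $n_j/n\to1/(wK)$ in probability, so $2|p_j-1/2|\sqrt{n_j}\to z'$ in probability. By the central limit theorem, the conditional probability that vote $j$ is correct tends to $\Phi(z')$ in probability. By bounded convergence, the best recovery probability tends to $\Phi(z')^K$. Letting $z'\downarrow z$ completes the proof.
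\end{proof}

\section{Proofs for Risk Assessment (Section~\ref{sec:risk})}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By Theorem~\ref{thm:is}(a), the event $\|\wh F_\AIS-F\|_\infty\le\eps$ has probability at least $1-\delta$. On this event, every $L$-Lipschitz risk has error at most $L\eps$.

For the converse, restrict the rewards to $\{0,D\}$. The mean reward is then $D(1-F(0))$, so the procedure estimates $F(0)$ to within $\eps$. Theorem~\ref{thm:lower} gives $\delta\ge e^{-nI(\eps)}/\big(9\sqrt{1+nI(\eps)}\big)$, and we conclude as in the proof of Corollary~\ref{cor:exact}.
\end{proof}

\end{document}
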